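# Asynchronous Distributed Averaging: Undecidability of the Sharp Almost-Sure Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest bound that the error of asynchronous distributed averaging obeys with probability one. Under i.i.d. delays, the mean of this error is known to vanish when the weight matrix has identical diagonal entries. We show that the almost-sure bound admits no exact test, even in that case. We construct one fixed connected network, with symmetric rational weights, identical positive diagonal entries and delays of zero or one step, for which no algorithm can decide from rational initial values whether the error is almost surely at most 1. For some of these initial values the sharp bound is transcendental, and no eventually periodic delay pattern attains it. The obstruction concerns exact comparison, since the bound can still be approximated to any accuracy.

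*Keywords:* Distributed averaging; Asynchronous communication; Switched systems; Error analysis; Undecidability.

## 1 Introduction

Let $n$ agents occupy the nodes of a connected undirected graph and hold values $x(0)=[x_1(0),\ldots,x_n(0)]^T$. They seek the average $\bar x:=\frac1n\underline1^Tx(0)$ by repeatedly combining neighboring values with a doubly stochastic matrix $A$. When messages are randomly delayed, the agents still agree on a value $x^\star$, but this value is random.

Lee [1] modeled the iteration as a switched system and bounded $|\mathbb E[\bar x-x^\star]|$ using only the diagonal of $A$, the mean delay and $\|x(0)\|_\infty$. The bound is zero when the diagonal entries coincide, and its calculation avoids the exponentially many switching modes. Second moments of random consensus values can also be computed or bounded [2], [3]. A user who runs the algorithm once, however, wants to know whether *that run* is sure to meet a given tolerance. We ask whether the analysis can be improved to answer this question exactly, given full knowledge of $A$ and $x(0)$.

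Earlier complexity results point in both directions. Whether a finite set of stochastic matrices always produces consensus is decidable [4]. Threshold and boundedness problems for general matrix products are undecidable [5], [6], but those reductions choose the modes freely and hide a computation in an unknown switching sequence. Here all modes come from one matrix, the links switch independently, and the worst sequence is given by an explicit greedy rule. That rule is a special case of value iteration for Markov decision processes. For value iteration, a finite-horizon problem is EXPTIME-complete [7], and several cases of reachability are decidable [8].

In this work, the tolerance question is shown to be undecidable for a fixed symmetric network on which the bound of [1] is zero. The proof borrows three ideas: Minsky's coding of counters [9], the storage of unbounded data in piecewise linear units by Siegelmann and Sontag [10], and the use of a clock to simulate directed connections by symmetric ones, as in Šíma, Orponen and Antti-Poika [11]. Two further ingredients are needed. The clock in [11] is external, whereas ours must be generated by the averaging iteration itself. Moreover, every simulated step moves the consensus value, so the movements caused by an arbitrary infinite computation must add up to a number known beforehand.

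## 2 Preliminaries

**Notation:** The symbols $\underline1$, $e_i$ and $I$ denote the all-ones vector, a coordinate vector and the identity. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. Maxima and inequalities of vectors are entrywise. We put $s^+:=\max(s,0)$ and $s^-:=\max(-s,0)$. The diagonal and off-diagonal parts of $A$ are $A^{\rm diag}$ and $A^{\rm off}$.

The update model is that of [1] with delays of at most one step:
$$
x_i(k+1)=a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j\big(k-d_{ij}(k)\big),\qquad x(-1)=x(0).\tag{1}
$$

**Assumption 1.** The matrix $A$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

**Assumption 2.** The delays $d_{ij}(k)$ are i.i.d. and equal $0$ and $1$ with probabilities $\pi_1>0$ and $\pi_2=1-\pi_1>0$.

Under Assumption 1, all $x_i(k)$ converge to a common limit $x^\star$ for every delay pattern [12]. Define
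$$
\mathrm{Err}_+(x(0)):=\operatorname{ess\,sup}\,(x^\star-\bar x),\qquad
\mathrm{Err}(x(0)):=\operatorname{ess\,sup}|x^\star-\bar x|.
$$
Thus $\mathrm{Err}(x)=\max\{\mathrm{Err}_+(x),\mathrm{Err}_+(-x)\}$ is the sharp almost-sure error bound.

Two classical results will be used.

- A two-counter program consists of increments, zero tests with conditional decrement, and a halt instruction. There is a fixed such program for which halting, as a function of the initial counters, is undecidable [9]. Let $\mathcal H$ be the set of integers $\nu\ge1$ for which it halts when the counters start at the exponents of 2 and 3 in $\nu$. Then $\mathcal H$ is recursively enumerable and undecidable.
- Roth's theorem [13] implies that an irrational algebraic number $\zeta$ has only finitely many rational approximations with $|\zeta-p/q|<q^{-5/2}$.

## 3 Almost-Sure Error Analysis

We first express $\mathrm{Err}_+$ as a sum along a piecewise linear orbit. We then encode the counter program in a sum of this kind, and finally realize it in a symmetric network.

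### 3.1 Switched System

The stacked state $[x(k)^T,x(k-1)^T]^T$ is multiplied at each step by a random stochastic matrix $W(k)$. One trajectory of this switched system dominates all the others:
$$
\hat x(k+1)=A^{\rm diag}\hat x(k)+A^{\rm off}\max\{\hat x(k),\hat x(k-1)\},\qquad \hat x(-1)=\hat x(0)=x(0).\tag{2}
$$

**Lemma 1.** *Under Assumptions 1–2, every entry of $\hat x(k)$ converges to $\bar x+\mathrm{Err}_+(x(0))$, which is also the maximum of $x^\star$ over all delay patterns. The function $\mathrm{Err}_+$ is subadditive and positively homogeneous, and $\mathrm{Err}_+(x)\le2\|x\|_\infty$.*

*Proof.* Equation (2) is (1) under the pattern in which each link delivers the larger of its two possible values. By induction, $x(k)\le\hat x(k)$ for every pattern.

Conversely, the random delays follow this pattern for the first $k$ steps with positive probability. On that event, $x^\star$ is a convex combination of the entries of $\hat x(k)$ and $\hat x(k-1)$. Letting $k\to\infty$ proves the first assertion. The others follow because, for each pattern, $x^\star-\bar x$ is linear in $x(0)$ and at most $2\|x(0)\|_\infty$. ∎

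**Lemma 2.** *Let $B\in\mathbb R^{N\times N}$ be symmetric and stochastic, and let $0<a<\min_{i,j}b_{ij}$. Put $\tilde B:=(1+a)B-aI$ and*
$$
A:=\begin{bmatrix}aI&B-aI\\ B-aI&aI\end{bmatrix},\qquad x(0):=\begin{bmatrix}y\\y\end{bmatrix}.\tag{3}
$$
*Then $A$ satisfies Assumption 1, and under Assumption 2,*
$$
\mathrm{Err}_+(x(0))=\frac{1-a}{N}\sum_{t\ge0}\underline1^Ts(t)^+,\tag{4}
$$
*where $s(0)=(B-I)y$ and*
$$
s(t+1)=B^2s(t)^+-\tilde Bs(t)^-=\tilde Bs(t)+(B-I)(B-aI)s(t)^+.\tag{5}
$$

*Proof.* The matrix $A$ is symmetric and stochastic, and its graph is complete bipartite. Both halves of $\hat x(k)$ equal one vector $y(k)$. With $\Delta(k):=y(k)-y(k-1)$, equation (2) becomes
$$
y(k+1)=By(k)+(B-aI)\Delta(k)^-.
$$
Suppose that $\Delta(2t)\ge0$, as is true for $t=0$, and put $s=s(t):=(B-I)y(2t)$. Then $y(2t+1)=By(2t)$ and $\Delta(2t+1)=s$, so
$$
y(2t+2)=B^2y(2t)+(B-aI)s^-,\qquad \Delta(2t+2)=Bs^+-as^-.
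$$
Since $\underline1^Ts=0$, every entry of $Bs^+$ is at least $a\underline1^Ts^+=a\underline1^Ts^-$. Hence $\Delta(2t+2)\ge0$, and the induction continues.

Applying $B-I$ to the formula for $y(2t+2)$ gives (5). The same formula shows that the mean of $y$ rises by $(1-a)\underline1^Ts^+/N$ over these two steps. Lemma 1 now gives (4). ∎

### 3.2 A Computation with a Prescribed Sum

**Lemma 3.** *There are integers $d,d',K$ with the following property. For every rational $\vartheta\in(0,1)$, there are rational matrices $F,G,H$ with entries in $[-4,4]$ such that, from each $\nu\ge1$, one can compute $\xi(0)\in\mathbb Q^d$ whose orbit*
$$
w(\ell)=(F\xi(\ell))^+,\qquad \xi(\ell+1)=G\xi(\ell)+Hw(\ell)
$$
*satisfies $\xi(\ell)\in[0,1]^d$, $\xi_1(\ell)=1$, $w(\ell)\in[0,1]^{d'}$ and*
$$
\sum_{\ell\ge0}\vartheta^\ell\,\underline1^Tw(\ell)=\frac K{1-\vartheta}+\zeta_\nu.\tag{6}
$$
*Here $\zeta_\nu=0$ if $\nu\notin\mathcal H$. If $\nu\in\mathcal H$, then $\zeta_\nu=\sum_{r\ge0}\vartheta^{\ell_r}$ for increasing integers $\ell_r\ge0$ with $\ell_{r+1}/\ell_r\to3$.*

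*Proof.* We rewrite the counter program as a machine with integer registers $(i,j)$ and a finite set $Q$ of states of two kinds.

- A *load* state $q$ is entered with $i=0$ and $j\ge1$. It replaces $(0,j)$ by $(j,0)$ and passes to a read state $\delta(q)$.
- A *read* state $q$ replaces $(i,j)$ by $(i-1,j+\omega(q))$, where $\omega(q)\ge0$ is a fixed integer. It passes to a read state $\delta(q)$ if the old $i$ is at least 2, and to a load state $\eta(q)$ if it is 1.

Call a load step together with the following $j$ read steps a *sweep*. The machine starts in a load state with registers $(0,\nu)$. Between sweeps, the two counters are the exponents of $P=2$ and $P=3$ in $j$.

An increment is a sweep with $\omega=P$. A zero test is a sweep with $\omega=1$ whose read states count modulo $P$. If $P$ divides $j$, a second sweep performs the decrement, using $\omega=1$ at every $P$th read step and $\omega=0$ otherwise. Thus $j\ge1$ at every load step.

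The halt instruction is a load state $q^*$ whose sweep has $\omega=3$ and returns to $q^*$. This state is visited exactly when $\nu\in\mathcal H$. If $j_0$ is the value of $j$ at the first visit, the visiting times obey $\ell_{r+1}=\ell_r+1+3^rj_0$. Hence $\ell_{r+1}/\ell_r\to3$.

Let $z_q\in\{0,1\}$ indicate the current state, and set
$$
\xi=\big(1,(z_q)_{q\in Q},u_1,u_2,u_3\big),\qquad u_1=2^{-i},\quad u_2=2^{-j},\quad u_3=\vartheta^j.
$$
The entries of $w$ are as follows.

(a) For each $q$ and each $u\in\{u_1,u_2,u_3\}$, take
$$(z_q+u-1)^+,\quad (z_q-u)^+,\quad (u-z_q)^+,\quad (1-z_q-u)^+.$$
They equal $z_qu$, $z_q(1-u)$, $(1-z_q)u$ and $(1-z_q)(1-u)$, so their sum is 1.

(b) For each read state $q$, take $\tau_q:=(4u_1+3z_q-4)^+$. It equals 1 if the state is $q$ and $i=1$, and it equals 0 otherwise.

(c) For each load state $q$, take $(z_q-u_3)^+$ and $(1-z_q)^+$. Their sum is $1-z_qu_3$.

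(d) Take $z_{q^*}^+=z_{q^*}$.

The next configuration is linear in $\xi$ and $w$:
$$
\begin{aligned}
z'&=\sum_qz_qe_{\delta(q)}+\sum_{\rm read}\tau_q(e_{\eta(q)}-e_{\delta(q)}),&
u_1'&=\sum_{\rm load}z_qu_2+\sum_{\rm read}2z_qu_1,\\
u_2'&=\sum_{\rm load}z_q+\sum_{\rm read}2^{-\omega(q)}z_qu_2,&
u_3'&=\sum_{\rm load}z_q+\sum_{\rm read}\vartheta^{\omega(q)}z_qu_3.
\end{aligned}
$$
This defines $F,G,H$. Let $K$ be $3|Q|$ plus the number of load states. Then
$$
\underline1^Tw=K+z_{q^*}+\sum_{\rm read}\tau_q-\sum_{\rm load}z_qu_3.
$$
Consider a sweep that starts at time $\ell$ with registers $(0,j)$. The last sum contributes $-\vartheta^\ell\vartheta^j$ to (6) at the load step. The sum of the $\tau_q$ is nonzero only at time $\ell+j$, when it contributes $\vartheta^{\ell+j}$. These terms cancel in every sweep, which proves (6). ∎

**Remark 1 (Cancellation in advance).** The register $u_3$ plays no part in the computation. Because a sweep is never interrupted, its finishing time is known when it starts. The register uses this knowledge to offset the contribution of the final test before that test takes place.

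We next make the coefficients symmetric. Consider block vectors $\sigma=(\sigma_0,\sigma_1,\sigma_2,\sigma_3)$ with block sizes $d,d,d+1,d'$. Let $\Gamma_t$ be the map that keeps block $t\bmod3$, erases the other two of the blocks $0,1,2$, and replaces $\sigma_3$ by $\frac14\sigma_3^+$.

**Lemma 4.** *There is a constant $C_0$, independent of $\vartheta$ and $\nu$, with the following property. For every $\vartheta$ in Lemma 3, there is a symmetric rational matrix $M$ with $I\preceq M\preceq C_0I$ such that, from each $\nu$, one can compute a rational $h(-1)$ whose orbit*
$$
h(t)=\Gamma_t(Mh(t-1)),\qquad t\ge0,
$$
*has $h_3(3\ell+1)=w(\ell)$, and $h_3(t)=0$ at all other times. Moreover, $\|h(t)\|\le C_0$ for all $t\ge-1$.*

*Proof.* Put $\Lambda:=4d+d'$. Define the following blocks, and obtain the opposite blocks by transposition:
$$
\begin{gathered}
M_{10}=I,\qquad M_{30}=4F,\qquad M_{02}=[\,I\ \ 0\,],\qquad M_{31}=-2\,\underline1e_1^T,\\
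M_{21}=\begin{bmatrix}G\\ \Lambda e_1^T\end{bmatrix},\qquad M_{23}=\begin{bmatrix}H\\-\underline1^T\end{bmatrix}.
\end{gathered}
$$
Take $M_{33}=2I$ and $M_{00}=M_{11}=M_{22}=\mu I$, with identities of the appropriate sizes. The Schur complement of the last block of $M-I$ is $(\mu-1)I$ plus a matrix bounded independently of $\vartheta$. One large integer $\mu$ therefore gives $M\succeq I$ for all $\vartheta$.

Start from $h(-1)=(0,0,(\xi(0),\Lambda),0)$. We claim that
$$
\begin{aligned}
h(3\ell)&=(\xi(\ell),0,0,0),\\
h(3\ell+1)&=(0,\xi(\ell),0,w(\ell)),\\
h(3\ell+2)&=\big(0,0,(\xi(\ell+1),\Lambda-\underline1^Tw(\ell)),0\big).
\end{aligned}
$$
For blocks $0,1,2$, the induction step is immediate from the definitions. Block 3 receives $4F\xi(\ell)$ at time $3\ell+1$. At time $3\ell+2$ it receives $2w(\ell)-2\,\underline1\le0$. At time $3\ell$ it receives at most $H^T\xi(\ell)-(\Lambda-d')\underline1\le0$. This proves the claim, and the uniform bounds follow from Lemma 3. ∎

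### 3.3 The Network

**Parameters.** Put $m:=4(3d+1+d')$. Choose $\theta$, the reciprocal of an integer, with $\sqrt{C_0\theta}\le1/(5000m)$. Apply Lemmas 3–4 with $\vartheta:=\theta^3$. Choose a rational $b\in(0.4,0.41]$ so close to $0.4$ that
$$
a:=\frac{b(5b-2)}{2(1+b)}<\sqrt\theta.
$$
Then $a>0$ and
$$
(1+a)b+a=\tfrac52b^2.\tag{7}
$$
With $\hat a:=a/(1+a)$, the matrix $\theta M-\hat a^2I$ is positive definite. Take its rational $LDL^T$ factorization and write each pivot as a sum of four rational squares. This gives a rational matrix $C$ with $m$ rows such that
$$
C^TC+\hat a^2I=\theta M.\tag{8}
$$

**Coordinates.** Let $N:=50m$ and $\mathbb R^N=\mathbb R^{50}\otimes\mathbb R^m$, so that there are 50 types with $m$ coordinates each. The first 42 types form three *clock groups* of 14 types, numbered modulo 3. We define vectors in $\mathbb R^{50}$, with all unlisted entries zero.

The vector $\kappa(t)$ equals $3,-2,-1$ on groups $t,t+1,t+2$, respectively. For $j=0,1,2$, the vector $2\alpha_j$ has entries $1,1,-1,-1$ on four types of group $j$. The last eight types carry three more vectors:

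| type | 43 | 44 | 45 | 46 | 47 | 48 | 49 | 50 |
|---|---|---|---|---|---|---|---|---|
| $c$ | 1 | 1 | 1 | 1 | −1 | −1 | −2 | 0 |
| $2\rho$ | 1 | 1 | −1 | −1 | 0 | 0 | 0 | 0 |
| $2\alpha_3$ | 0 | 0 | 0 | 0 | −1 | −1 | 1 | 1 |

From now on, $\kappa(t)$ and $c$ stand for their Kronecker products with $\underline1\in\mathbb R^m$. Padding each $\sigma_j$ with zeros to length $m$, put
$$
U\sigma:=\sum_{j=0}^3\alpha_j\otimes\sigma_j,\qquad Vr:=\rho\otimes r.
$$
The maps $U$ and $V$ are isometries with orthogonal ranges. The following four subspaces are mutually orthogonal:

- the line $\mathcal S_1$ spanned by $\underline1$;
- the plane $\mathcal S_\kappa$ spanned by the $\kappa(t)$;
- the line $\mathcal S_c$ spanned by $c$;
- the sum $\mathcal S_D$ of the ranges of $U$ and $V$.

Let $\mathcal S_0$ be the orthogonal complement of their sum, and let $\Pi_1,\Pi_\kappa,\Pi_c,\Pi_0$ be the corresponding orthogonal projections. Define
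$$
\begin{aligned}
B&:=\Pi_1-b\,\Pi_\kappa+\lambda\Pi_c+B_D+a\Pi_0,\qquad \lambda:=\tfrac1{20},\\
B_D&:=\hat a(UU^T-VV^T)+UC^TV^T+VCU^T.
\end{aligned}\tag{9}
$$
This matrix is rational and symmetric, preserves all five subspaces, and satisfies $B\underline1=\underline1$.

The entries of $\Pi_\kappa$ are at most $1/(21m)$, and those of $\Pi_c$ are at least $-1/(5m)$. These two matrices have disjoint supports. The first three terms of $B$ therefore add up to a matrix with entries at least
$$
\frac1{50m}-\frac{0.41}{21m}=\frac1{2100m}.
$$
In the coordinates $(\sigma,r)$ of $\mathcal S_D$, equation (8) gives
$$
B^2=\begin{bmatrix}\theta M&0\\0&\hat a^2I+CC^T\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0&(1+a)C^T\\(1+a)C&-2aI\end{bmatrix}.\tag{10}
$$
Hence $\|B_D+a\Pi_0\|\le\sqrt{C_0\theta}\le1/(5000m)$. Every entry of $B$ thus exceeds $1/(5000m)>a$, and Lemma 2 applies.

Finally, put
$$
\tilde\lambda:=(1+a)\lambda-a,\qquad \gamma:=\tfrac12b^2,\qquad
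\beta:=\tfrac25\lambda^2+\tfrac35\tilde\lambda,\qquad \beta':=\tfrac35\lambda^2+\tfrac25\tilde\lambda.
$$
Since $a<1/5000$, we have $\theta<\gamma<1$, $\theta<\beta<1$ and $0<\beta'<\beta$. Fix an integer $L>C_0^2+2C_0/\theta$.

**Proposition 1.** *For every $\nu\ge1$ and every $L'\ge L$, the sequence*
$$
\begin{gathered}
s(t)=L\gamma^t\kappa(t)+L'\beta^tc+U\sigma(t)+Vr(t),\\
\sigma(t):=\theta^tMh(t-1),\qquad r(t):=-(1+a)\theta^{t-1}Ch(t-1),
\end{gathered}\tag{11}
$$
*solves (5), and*
$$
\underline1^Ts(t)^+=42mL\gamma^t+4mL'\beta^t+2\theta^t\,\underline1^Th_3(t).\tag{12}
$$
*The sequence $-(\beta')^tc$ also solves (5).*

*Proof.* Since $\|C\|\le1$, Lemma 4 gives $\|U\sigma(t)+Vr(t)\|<L\theta^t$. The first two terms of (11) therefore determine the sign of every coordinate outside type 50. With $j=t\bmod3$, we obtain
$$
s(t)^+=L\gamma^t\kappa(t)^++L'\beta^tc^++\alpha_j\otimes\sigma_j(t)+Vr(t)+\tfrac12e_{50}\otimes\sigma_3(t)^+.\tag{13}
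$$
Summing the entries and using $\sigma_3(t)^+=4\theta^th_3(t)$ gives (12). We now check (5) on each subspace.

*On $\mathcal S_1$ and $\mathcal S_0$.* The vector $s(t)$ has no component in these spaces, and $(B-I)(B-aI)$ vanishes on them. By the second form of (5), the next vector has no such component either.

*On $\mathcal S_\kappa$.* Only the first term of (13) contributes. List values on the groups $t,t+1,t+2$. The projections of $\kappa(t)^+$ and $\kappa(t)^-$ are $(2,-1,-1)$ and $(-1,1,0)$. By (7), $\tilde B$ acts here as $-\frac52b^2$, so (5) produces $L\gamma^t$ times
$$
b^2(2,-1,-1)+\tfrac52b^2(-1,1,0)=\gamma(-1,3,-2)=\gamma\,\kappa(t+1).
$$

*On $\mathcal S_c$.* Only the second term of (13) contributes. We have $\Pi_cc^+=\frac25c$ and $\Pi_cc^-=-\frac35c$, so the component is multiplied by $\beta$.

*On $\mathcal S_D$.* The first two terms of (13) are orthogonal to this space. The projection of $s(t)^+$ therefore has coordinates $(g,r(t))$, where $g=\Gamma_t(\sigma(t))=\theta^th(t)$. The projection of $s(t)^-=s(t)^+-s(t)$ is $(g-\sigma(t),0)$. By (10), the next coordinates are
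$$
\theta Mg\qquad\text{and}\qquad(\hat a^2I+CC^T)r(t)-(1+a)C\big(g-\sigma(t)\big).
$$
The first is $\sigma(t+1)$. Equation (8) gives $(\hat a^2I+CC^T)r(t)=-(1+a)C\sigma(t)$, so the second is $-(1+a)Cg=r(t+1)$.

For the last assertion, both $c^+$ and $c^-$ are orthogonal to $\mathcal S_\kappa$ and $\mathcal S_D$. The calculation on $\mathcal S_c$, with $c^+$ and $c^-$ interchanged, gives the factor $\beta'$. ∎

### 3.4 Undecidability

**Theorem 1.** *There are a fixed rational matrix $A$, satisfying Assumption 1 and having identical diagonal entries, and a computable bounded sequence of rational initial vectors $x^{(\nu)}$ with average zero, such that under Assumption 2:*

1. *if $\nu\notin\mathcal H$, then $\mathrm{Err}(x^{(\nu)})=1$;*
2. *if $\nu\in\mathcal H$, then $\mathrm{Err}(x^{(\nu)})$ is a transcendental number greater than 1.*

*In both cases $\mathrm{Err}=\mathrm{Err}_+$. Consequently, for this $A$, no algorithm decides from a rational $x(0)$ whether $|x^\star-\bar x|\le1$ almost surely.*

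*Proof.* Define $A$ by (3) and (9). It does not depend on $\nu$. Since $B$ is positive and doubly stochastic, $B-I$ is invertible on $\underline1^\perp$. Let $y\perp\underline1$ solve $(B-I)y=s(0)$, with $s(0)$ from (11). Then
$$
y=L'y_c+y_\nu,\qquad y_c:=\frac{c}{\lambda-1},\qquad \|y_\nu\|_\infty\le R,
$$
where $R$ depends on neither $\nu$ nor $L'$. Put $x:=[y^T,y^T]^T$. Equations (4), (6) and (12) give
$$
\mathrm{Err}_+(x)=\frac{1-a}{N}\left(\frac{42mL}{1-\gamma}+\frac{4mL'}{1-\beta}+\frac{2\theta K}{1-\vartheta}+2\theta\zeta_\nu\right).\tag{14}
$$
For the opposite sign, Lemma 1 and the last assertion of Proposition 1 give
$$
\mathrm{Err}_+(-x)\le\frac{1-a}{N}\cdot\frac{4mL'}{1-\beta'}+2R.
$$
Because $\beta'<\beta$, one sufficiently large integer $L'$ makes this smaller than (14) for all $\nu$. Then
$$
\mathrm{Err}(x)=\mathrm{Err}_+(x)=R_0+R_1\zeta_\nu,
$$
where $R_0$ and $R_1$ are positive rationals independent of $\nu$. Set $x^{(\nu)}:=x/R_0$. This proves assertion 1 and the inequality in assertion 2.

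Let $\nu\in\mathcal H$. The expansion of $\zeta_\nu$ in the integer base $1/\vartheta$ has infinitely many ones separated by growing runs of zeros, so $\zeta_\nu$ is irrational. Its $r$th partial sum has denominator $\vartheta^{-\ell_r}$ and error at most $2\vartheta^{\ell_{r+1}}$. Since $\ell_{r+1}/\ell_r\to3$, this error is below $\vartheta^{5\ell_r/2}$ for all large $r$. By Roth's theorem, $\zeta_\nu$ is transcendental. ∎

**Remark 2 (Limit on improved bounds).** Take any algorithm that lists valid rational upper bounds on $\mathrm{Err}$, such as a hierarchy of Lyapunov or semidefinite certificates. There is some $x^{(\nu)}$ with $\mathrm{Err}(x^{(\nu)})=1$ for which it never lists the bound 1. Otherwise the complement of $\mathcal H$ would be recursively enumerable.

**Corollary 1.** *Under Assumption 2, the network of Theorem 1 has the following properties.*

1. *The mean error $\mathbb E[x^\star-\bar x]$ is zero for every $x(0)$. Nevertheless, it is undecidable from a rational $x(0)$ whether $\mathbb E|x^\star-1|\le1$.*
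2. *For $\nu\in\mathcal H$, no eventually periodic delay pattern attains $\mathrm{Err}(x^{(\nu)})$.*

*Proof.* The vanishing of the mean error is Corollary 1 of [1]. Directly, $S(k):=\mathbb E[\underline1^Tx(k)]$ satisfies
$$
S(k+1)=aS(k)+(1-a)\big(\pi_1S(k)+\pi_2S(k-1)\big)
$$
and $S(-1)=S(0)$, so it is constant. Thus $\mathbb E[x^\star]=0$ for $x^{(\nu)}$, and $\mathbb E|x^\star-1|=1+2\mathbb E[(x^\star-1)^+]$. This exceeds 1 exactly when $\nu\in\mathcal H$.

Under an eventually periodic pattern, the product of the $W(k)$ over one period is a rational stochastic matrix $W$. The Cesàro limit of its powers is the projection onto $\ker(W-I)$ along the range of $W-I$, which is rational. Hence $x^\star$ is rational, whereas $\mathrm{Err}(x^{(\nu)})$ is not. ∎

**Remark 3 (What remains computable).** The smallest and largest entries of $\hat x(k)$ and $\hat x(k-1)$ enclose the limit of (2) and converge to it. Thus $\mathrm{Err}$ can be approximated to any accuracy, and the comparison terminates whenever the tolerance differs from $\mathrm{Err}$.

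For rational data, each moment $\mathbb E[(x^\star-\bar x)^p]$ of fixed integer order is rational and computable in polynomial time, by the Kronecker-product method used for $p=2$ in [2]. Indeed, $\mathbb E[W(k)^{\otimes p}]$ has order $(2n)^p$, and each of its entries involves at most $p$ delays. The exact and scalable analysis of [1] therefore extends to every fixed even $L^p$ norm of the error. By Theorem 1, it does not extend to their limit, the $L^\infty$ norm.

## 4 Numerical Example

The network of Theorem 1 is large, but its clock can be checked by hand on six nodes. In (3), take
$$
B=\frac1{21}\begin{bmatrix}1&10&10\\10&1&10\\10&10&1\end{bmatrix},\qquad a=\frac3{140},\qquad y=[-3,2,1]^T.
$$
On $\underline1^\perp$, this matrix acts as $-b$ with $b=3/7$, and (7) holds. The exact average is zero, and so is $\mathbb E[x^\star]$. Two steps of (2) give
$$
y(1)=\tfrac17[9,-6,-3]^T,\qquad y(2)=\tfrac{137}{98}\,\underline1+\tfrac9{98}[1,-3,2]^T.
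$$
The disagreement has been multiplied by $\gamma=9/98$ and rotated by one position, although the weights have no preferred direction. Repeating this step gives
$$
\mathrm{Err}_+=\frac{137/98}{1-9/98}=\frac{137}{89}\approx1.54,
$$
in agreement with (4). In Proposition 1, the same rotation opens the three blocks of $\Gamma_t$ in turn.

## 5 Conclusion

The sharp almost-sure error bound for asynchronous averaging was shown to admit no exact test, already for one symmetric network with identical positive diagonal entries and i.i.d. delays of at most one step. On that network the mean error is zero, yet the sharp bound can be transcendental and attained only by aperiodic delays. Exact moment formulas and approximate worst-case bounds remain available.

The construction uses a large network with small diagonal entries. It leaves open whether the problem becomes decidable when $a_{ii}\ge1/2$. It also does not settle the threshold problem for $\mathbb E|x^\star-\bar x|$, or for the supremum of $\mathrm{Err}$ over $\|x(0)\|_\infty\le1$.

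## References

[1] K. Lee, "Asynchronous distributed averaging: A switched system framework for average error analysis," arXiv:2006.01925, 2020.

[2] A. Tahbaz-Salehi and A. Jadbabaie, "Consensus over ergodic stationary graph processes," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[3] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[4] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM Journal on Control and Optimization*, vol. 52, 2014.

[5] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory of Computing Systems*, vol. 36, 2003.

[6] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

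[7] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[8] A. Varonka and K. Watanabe, "On piecewise affine reachability with Bellman operators," arXiv:2502.19923, 2025.

[9] M. L. Minsky, *Computation: Finite and Infinite Machines*, ch. 14. Prentice-Hall, 1967.

[10] H. T. Siegelmann and E. D. Sontag, "Turing computability with neural nets," *Applied Mathematics Letters*, vol. 4, no. 6, pp. 77–80, 1991.

[11] J. Šíma, P. Orponen, and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Computation*, vol. 12, 2000.

[12] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. 44th IEEE Conference on Decision and Control*, 2005.

[13] K. F. Roth, "Rational approximations to algebraic numbers," *Mathematika*, vol. 2, pp. 1–20, 1955.
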